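# The optimal order of resolvent splitting for the flow of an infinite family of monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $u'+\sum_i\beta_iB_iu\ni0$ on $[0,1]$ in a real Hilbert space. Here $(B_i)$ is a finite or countable family of maximal monotone operators, known only through their individual resolvents, and the positive weights $\beta_i$ sum to one. We assume that there is a solution along which the element selected from each $B_i$ has norm at most one. No smoothness is assumed. A damped midpoint splitting has error at most $9n^{-2/3}$ after $n$ steps, each of which uses every resolvent once. A randomized method using $N$ resolvent values on average has root mean square error at most
$$6\sum_i\min\{\beta_iN^{-1/2},(\beta_i/N)^{2/3}\}.$$
In infinite dimension, and for every sequence of weights with $\max_i\beta_i\le1/2$, no method improves this bound by more than an absolute factor. For $m\ge2$ equal weights, the optimal deterministic error is of order $\min\{1,(m/N)^{2/3}\}$, and both lower bounds hold already for subdifferentials. We apply the results to equilibrium problems and to convex minimization.

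## Introduction

Let $H$ be a real Hilbert space. For a maximal monotone operator $B$ on $H$ and $r>0$, write $J_r^B=(I+rB)^{-1}$ for its resolvent. Consider finitely or countably many such operators $B_i$, with weights $\beta_i>0$ satisfying $\sum_i\beta_i=1$. Their common zeros are rest points of the evolution equation
$$u'(t)+\sum_i\beta_iB_iu(t)\ni0,\qquad u(0)=x_0. \tag{1}$$
Typically each $J_r^{B_i}$ can be computed, while the resolvent of the sum cannot. A *splitting method* uses only the individual resolvents.

Starting from the midpoint rule for differential equations, Sow [17] obtained a viscosity method for infinite families of accretive operators. Its Hilbert space form is as follows.

**Theorem 1 ([17]).** *Let $B_1,B_2,\dots$ be maximal monotone operators with a common zero, and let $f:H\to H$ be a contraction. Let $\alpha_n,s_n,\beta_{n,i}\in(0,1)$ and $r_n>0$ satisfy $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\sum_{i\ge0}\beta_{n,i}=1$, $\liminf_n r_n>0$, and $\liminf_n(1-s_n)\beta_{n,0}\beta_{n,i}>0$ for every $i$. Then the sequence defined by*
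$$\bar x_{n+1}=\beta_{n,0}x_n+\sum_{i\ge1}\beta_{n,i}J_{r_n}^{B_i}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(s_nx_n+(1-s_n)\bar x_{n+1}\big)$$
*converges strongly to a common zero.*

This theorem locates a rest point. It does not address the question from which midpoint rules arose: how accurately can the individual resolvents follow the solution of (1)?

For one operator and initial data in its domain, the implicit Euler method has order $1/2$ [4]. It has order one for subdifferentials [15, 16]. For linear operators, the midpoint rule has order $2/3$ on the domain [8], a refinement of the theory of Brenner and Thomée [2].

For sums, Kato and Masuda [11] and Lions and Mercier [13] proved convergence of splitting schemes. Estimates of order up to $1/2$ were obtained for deterministic and randomized schemes in [10, 6], and higher orders under regularity assumptions in [9]. To our knowledge, no order above $1/2$ was known for splitting general nonsmooth monotone operators. Sharp evaluation counts are known for stationary finite-sum problems [20, 21], but they do not concern trajectories.

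In this paper we determine the optimal accuracy of splitting, assuming that the individual forces are bounded along the solution (Definition 1). Put
$$\varepsilon_N=\sum_i\min\Big\{\frac{\beta_i}{\sqrt N},\Big(\frac{\beta_i}{N}\Big)^{2/3}\Big\},\qquad \beta_*=\max_i\beta_i. \tag{2}$$
We prove that, in infinite dimension, the optimal randomized error with $N$ evaluations lies between $c(1-\beta_*)\varepsilon_N$ and $6\varepsilon_N$, where $c>0$ is absolute. For each finite family of at least two operators, the optimal order is therefore exactly $2/3$, and a deterministic midpoint scheme attains it. For equal weights this barrier persists for gradient flows, although order one is then available from the resolvent of the sum.

Several ingredients have antecedents. The deterministic scheme is the Peaceman–Rachford method [13] in a product space [18], with a small damping of the dual variables. The randomized scheme combines this damping with the update of Point-SAGA [5] and with Poisson clocks, as in [7]. We average the solution in time, in the spirit of Kuznetsov [12], and use the transportation formula of [3]. The lower bounds use chains of hidden directions [14, 20]. The additional device here is a moving clock that keeps a single evaluation from exploring more than one chain.

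## 1 Preliminaries

We refer to [1] for standard facts about monotone operators. The weights and the point $x_0$ are fixed.

**Definition 1.** A family $(B_i)$ of maximal monotone operators is *admissible* if there are a Lipschitz map $u:[0,1]\to H$ with $u(0)=x_0$ and strongly measurable maps $b_i$ such that, almost everywhere,
$$u'(t)=-\sum_i\beta_ib_i(t),\qquad b_i(t)\in B_iu(t),\qquad\|b_i(t)\|\le1.$$

The solution $u$ is unique by monotonicity, and it is $1$-Lipschitz. The operators may be multivalued and unbounded, and their domains may have empty interior. A time interval $[0,T]$ and a bound $M$ reduce to this setting by passing to $x\mapsto M^{-1}B_i(MTx)$. All errors are then multiplied by $MT$.

**Definition 2.** A *method* knows the weights and $x_0$. It successively chooses triples $(i,r,x)$, with arbitrary $r>0$ and $x\in H$, and receives $J_r^{B_i}x$. Finally it returns a point $\hat x$. Its decisions are arbitrary measurable functions of the earlier answers and, for a randomized method, of a random seed.

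For $H=\ell_2$ and an integer $N\ge1$, define
$$e_N^{\rm det}=\inf\sup\|\hat x-u(1)\|,\qquad e_N^{\rm ran}=\inf\sup\big(\mathbb E\|\hat x-u(1)\|^2\big)^{1/2}.$$
The suprema are over admissible families. The first infimum is over deterministic methods using at most $N$ evaluations. The second is over randomized methods whose expected number of evaluations is at most $N$ on each admissible family.

**Lemma 1.** *If $B_ix$ contains an element of norm at most one for every $i$ and every $x\in H$, then $(B_i)$ is admissible.*

**Proof.** We follow the usual Yosida argument. The maps $B_{i,r}=(I-J_r^{B_i})/r$ are $1/r$-Lipschitz and bounded by one. Let $u_r$ solve $u_r'=-\sum_i\beta_iB_{i,r}u_r$ with $u_r(0)=x_0$. Monotonicity gives $\frac{d}{dt}\|u_r-u_s\|^2\le4(r+s)$. Hence $u_r$ and $J_r^{B_i}u_r$ converge uniformly to a common limit $u$ as $r\to0$.

Along a diagonal subsequence, each $B_{i,r}u_r$ converges weakly in $L^2(0,1;H)$ to some $b_i$. Then $\|b_i\|\le1$ and $u'=-\sum_i\beta_ib_i$. The operator induced by $B_i$ on $L^2(0,1;H)$ is maximal monotone, so $b_i\in B_iu$ almost everywhere. $\square$

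The next lemma replaces the solution and its forces by smooth curves that almost lie in the graphs.

**Lemma 2.** *Let $(B_i)$ be admissible and $0<w\le1$. There are $C^1$ maps $U,V_i:[0,1]\to H$ and uniformly bounded functions $\delta_i\ge0$ with the following properties, where $V=\sum_i\beta_iV_i$ and $\delta=\sum_i\beta_i\delta_i$.*

*(i) $U(0)=x_0$, $\|U'\|\le1$, $\|U-u\|\le w$, and $U'=-V+\chi$ with $\int_0^1\|\chi\|\le w$.*

*(ii) $\|V_i\|\le1$, $\|V_i'\|\le2/w$, and $V_i'$ is $4/w^2$-Lipschitz.*

*(iii) $\langle v-V_i(t),y-U(t)\rangle\ge-\delta_i(t)$ whenever $v\in B_iy$.*

*(iv) $\int_0^1\delta\le4w^2$. Moreover, $h\sum_k\delta(t_k)\le12w^2$ for every arithmetic progression $(t_k)$ in $[0,1]$ of step $h\le w$.*

**Proof.** The graph of $B_i$ is strongly–weakly sequentially closed. Letting $t\downarrow0$, we find $c_i\in B_ix_0$ with $\|c_i\|\le1$. For $t<0$ set $u(t)=x_0$ and $b_i(t)=c_i$. Define
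$$\rho(s)=w^{-2}(w-|s-w|)_+,\qquad U=\rho*u,\qquad V_i=\rho*b_i.$$
The probability density $\rho$ is supported in $[0,2w]$, has mean $w$, and is bounded by $1/w$. Also $\|\rho'\|_{L^1}=2/w$, and the measure $\rho''$ has total variation $4/w^2$. This gives (i) and (ii), with $\chi(t)=\big(\int_t^\infty\rho\big)\sum_i\beta_ic_i$.

Averaging $\langle v-b_i(s),y-u(s)\rangle\ge0$ against $\rho(t-s)$ gives (iii), with
$$\delta_i(t)=\frac12\iint\rho(t-s)\rho(t-s')\langle b_i(s)-b_i(s'),u(s)-u(s')\rangle\,ds\,ds'\ge0.$$

For (iv), put $b=\sum_i\beta_ib_i$ and
$$D(s,\tau)=\langle b(s+\tau)-b(s),u(s+\tau)-u(s)\rangle\ge0.$$
For $s<-\tau$ this vanishes. For $-\tau<s<0$ it is at most $2(s+\tau)$. For $s>0$ it equals $-\frac12\frac d{ds}\|u(s+\tau)-u(s)\|^2$. Therefore
$$\int_{-\infty}^{1-\tau}D(s,\tau)\,ds\le\tfrac32\tau^2,\qquad \int_0^{2w}\!\!\int_{-\infty}^{1-\tau}D\,ds\,d\tau\le4w^3.$$
On the other hand,
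$$\delta(t)=\int_0^{2w}\!\!\int_{-\infty}^{1-\tau}\rho(t-s)\rho(t-s-\tau)D(s,\tau)\,ds\,d\tau.$$
The product of the two kernels has integral in $t$ at most $1/w$. Its sum over $t=t_k$, multiplied by $h$, is at most $h(2w/h+1)/w^2\le3/w$. Both bounds in (iv) follow. $\square$

## 2 Main results

We begin with the deterministic scheme.

**Theorem 2.** *Let $(B_i)$ be an admissible family in a real Hilbert space. For $n\ge1$, put $h=1/n$ and $\alpha=n^{-1/3}$. Starting from $x_0$ and $p_{0,i}=0$, define*
$$\begin{cases}
y_{k,i}=(2J_{h/2}^{B_i}-I)(x_k+p_{k,i}),\\
x_{k+1}=\sum_i\beta_iy_{k,i},\\
p_{k+1,i}=(1-\alpha)(x_{k+1}-y_{k,i}).
\end{cases}\tag{3}$$
*Then $\|x_k-u(kh)\|\le9n^{-2/3}$ for $0\le k\le n$.*

**Proof.** Apply Lemma 2 with $w=n^{-2/3}$, so that $h\le w$, $\alpha=h/w$ and $h^2=w^3$. Since $\|J_{h/2}^{B_i}x_0-x_0\|\le h/2$, each family in (3) is bounded in $i$, and the series converge.

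Work in the Hilbert space of families $(z_i)$ with squared norm $\sum_i\beta_i\|z_i\|^2$. Let $P$ be the orthogonal projection onto the constant families, which we identify with $H$, and let $Q=I-P$. With $s_k=(x_k+p_{k,i})_i$ and $y_k=(y_{k,i})_i$, the scheme reads
$$s_{k+1}=Py_k-(1-\alpha)Qy_k.$$
For $0\le k<n$, put $t_k=(k+\frac12)h$ and
$$S_k=\big(U(t_k)+\tfrac h2V_i(t_k)\big)_i,\qquad Y_k=\big(U(t_k)-\tfrac h2V_i(t_k)\big)_i.$$
The $i$th components of $s_k$ and $y_k$ have the form $z\pm\frac h2v$ with $v\in B_iz$. Lemma 2(iii) thus gives
$$\|y_k-Y_k\|^2\le\|s_k-S_k\|^2+2h\delta(t_k). \tag{4}$$

For $k\le n-2$ we have
$$s_{k+1}-S_{k+1}=P(y_k-Y_k)-(1-\alpha)Q(y_k-Y_k)+\xi_k+\zeta_k,$$
where
$$\xi_k=\int_{t_k}^{t_{k+1}}(V-\chi)\,dt-\tfrac h2\big(V(t_k)+V(t_{k+1})\big),\qquad
\zeta_k=\tfrac h2Q\big((1-\alpha)V_i(t_k)-V_i(t_{k+1})\big)_i.$$
The error bound for the trapezoidal rule and Lemma 2 yield
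$$\sum_k\|\xi_k\|\le\frac{h^2}{3w^2}+w=\frac43w,\qquad\|\zeta_k\|\le\frac32h\alpha.$$
The vector $\zeta_k$ lies in the range of $Q$. Orthogonality and the inequality $\|(1-\alpha)z+\zeta\|^2\le\|z\|^2+\|\zeta\|^2/\alpha$ now give
$$\|s_{k+1}-S_{k+1}\|\le\Big(\|y_k-Y_k\|^2+\frac94h^2\alpha\Big)^{1/2}+\|\xi_k\|. \tag{5}$$

We have $\|s_0-S_0\|\le h\le w$ and $nh^2\alpha=w^2$. Iterate (4) and (5), using $\sqrt{(A+B)^2+C}\le\sqrt{A^2+C}+B$ for $A,B,C\ge0$. We obtain
$$\|y_k-Y_k\|\le\Big(w^2+24w^2+\frac94w^2\Big)^{1/2}+\frac43w<7w.$$
Finally, $x_{k+1}=Py_k$ and $\|PY_k-u((k+1)h)\|\le w+h\le2w$. $\square$

Each step of (3) uses the whole family. The next method uses only finitely many evaluations in total. Let $\varphi(s)=\min\{s,s^{2/3}\}$, an increasing, concave and subadditive function on $[0,\infty)$. Given $N\ge1$, put
$$\varphi_i=\varphi(\beta_i\sqrt N),\qquad w=\varepsilon_N=\frac1N\sum_i\varphi_i\le1,\qquad \nu_i=\frac{\varphi_i}{w},\qquad r_i=\frac{\beta_i}{\nu_i}.$$
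Call $i$ *heavy* if $\beta_i\sqrt N\ge1$, and *light* otherwise. The method stores a point $x$, initially $x_0$, and a vector $p_i$, initially zero, for each of the finitely many heavy indices. For light indices, $p_i$ is always zero.

Each index $i$ has an independent Poisson clock of rate $\nu_i$. Between rings, the state follows the explicitly solvable system
$$x'=-\sum_i\beta_ip_i,\qquad p_i'=-p_i/w. \tag{6}$$
When clock $i$ rings, set
$$x^+=J_{r_i}^{B_i}(x+r_ip_i),\qquad\text{and, if $i$ is heavy,}\qquad p_i^+=p_i+\frac{x-x^+}{r_i}. \tag{7}$$
Since $\sum_i\nu_i=N$, the expected number of evaluations on $[0,1]$ is $N$.

**Theorem 3.** *For every admissible family in a real Hilbert space, the process (6)–(7) satisfies*
$$\big(\mathbb E\|x(t)-u(t)\|^2\big)^{1/2}\le6\varepsilon_N,\qquad0\le t\le1.$$

**Proof.** Apply Lemma 2 with $w=\varepsilon_N$, and put
$$e=x-U,\qquad d_i=p_i-V_i,\qquad W=\|e\|^2+\sum_{i\ \rm heavy}r_i^2\|d_i\|^2.$$
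For heavy $i$ we have $r_i^2/w=w\varphi_i/N$. For light $i$ we have $\beta_ir_i=w\varphi_i/N$. Hence
$$\frac1w\sum_{i\ \rm heavy}r_i^2+\sum_{i\ \rm light}\beta_ir_i=w^2. \tag{8}$$
In particular, $W(0)\le w^2$.

Between rings, $e'=-\sum_i\beta_id_i-\chi$. For heavy $i$ we have $wd_i'=-d_i-(V_i+wV_i')$, so
$$\frac d{dt}\|d_i\|^2\le\frac2w\big(3\|d_i\|-\|d_i\|^2\big)\le\frac9{2w}.$$
Thus
$$W'\le-2\sum_i\beta_i\langle e,d_i\rangle+2\|\chi\|\|e\|+\frac9{2w}\sum_{i\ \rm heavy}r_i^2. \tag{9}$$

At a ring of clock $i$, the vector $v=p_i+(x-x^+)/r_i$ belongs to $B_ix^+$, and $e^++r_i(v-V_i)=e+r_id_i$. By Lemma 2(iii),
$$\|e^+\|^2+r_i^2\|v-V_i\|^2\le\|e+r_id_i\|^2+2r_i\delta_i.$$
Since $\|d_i\|\le1$ for light $i$, the jump of $W$ is at most
$$2r_i\langle e,d_i\rangle+2r_i\delta_i+r_i^2\mathbf 1_{\{i\ \rm light\}}. \tag{10}$$

The $r_i$ take finitely many values, and $\|J_{r_i}^{B_i}z-x_0\|\le\|z-x_0\|+r_i$. The state therefore grows at most exponentially in the number of rings, and its supremum on $[0,1]$ has finite moments of all orders. So Dynkin's formula applies.

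Multiply (10) by $\nu_i$, sum over $i$, and add (9). The inner products cancel because $\nu_ir_i=\beta_i$. By (8),
$$\mathbb EW(t)\le w^2+\int_0^t\Big(2\|\chi\|\,\mathbb E\|e\|+2\delta+\frac92w^2\Big)ds.$$
Consequently $Z=\sup_{t\le1}(\mathbb EW(t))^{1/2}$ satisfies $Z^2\le2wZ+\frac{27}2w^2$, whence $Z<5w$. Since $\|U-u\|\le w$, the theorem follows. $\square$

We now construct the families used in the lower bounds. Write $H=\mathbb C\oplus H^\circ$ as a real Hilbert space, with points $x=(\xi,x^\circ)$. The component $\xi$ serves as a clock.

*Parameters.* Choose $w\in(0,1]$ and put $a=w/500$. Choose $\sigma>0$, $R\in[a,1/8]$ and $\omega\in[0,1/(4R)]$. After a translation, assume that $x_0=(R,0)$. Put
$$\Omega x=(\mathrm i\omega\xi,0),\qquad\xi_*(t)=Re^{-(1+\mathrm i\omega)t},\qquad\xi_j=\xi_*\big((j-\tfrac12)w\big)\quad(1\le j\le\lfloor1/w\rfloor).$$
The disc $|\xi-\xi_j|\le2a$ is the $j$th *window*.

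Choose finitely many disjoint nonempty sets $S$ of indices, called *groups*, and write $\gamma_S=\sum_{i\in S}\beta_i$. Give each group numbers $\kappa_S,f_S>0$, with $\sum_S\kappa_S=1$.

*Chains.* A chain of length $k$ consists of vectors $e_1,\dots,e_k\in H^\circ$ and is attached to one window. There are finitely many chains, and all their vectors together form an orthonormal system. Within a chain, write $z_l=\langle x^\circ,e_l\rangle$, with the conventions $z_0=\sigma$ and $e_0=0$. Its $l$th *link* is the function
$$(z_{l-1}-z_l-\eta)_+,\qquad\eta=\frac{\sigma}{4k_{\max}},$$
where $k_{\max}$ is the largest length. Each link is *owned* by some groups. In each window, a group owns links in at most one chain. We require the following.

- **(H1)** $|\xi_j-\xi_{j'}|>5a$ for $j\ne j'$.
- **(H2)** $8\kappa_SR\le\gamma_S$ and $8f_S\sigma\le\kappa_Sa^2$. Also $4f_S\sqrt k\le\gamma_S$ if $S$ owns a link in a chain of length $k$.
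- **(H3)** For each link in a chain of length $k$, the sum of $f_S$ over its owners is at least $4k\sigma/a$.

*Operators.* Let $L_{S,j}$ be the sum of the links in window $j$ owned by $S$. Define
$$s_j(\xi)=\frac{2\sigma}{a^2}(|\xi-\xi_j|-a)_+^2,\qquad
G_S(x)=\frac{\kappa_S}2|\xi|^2+f_S\max\Big\{0,\max_j\big(L_{S,j}(x^\circ)-s_j(\xi)\big)\Big\}.$$
For a closed convex set $K$, the function $|\xi|^2-\operatorname{dist}(\xi,K)^2$ is convex. By (H2), $G_S$ is therefore a maximum of convex functions.

Let $C$ be the closed convex set defined by $\|x^\circ\|\le1$ and by the constraints
$$-\eta/2\le z_l\le z_{l-1}+\eta \tag{11}$$
for all links. With $\iota_C$ its indicator function, set
$$B_i=\Omega+\gamma_S^{-1}\partial(G_S+\iota_C)\quad(i\in S), \tag{12}$$
and set $B_i=\Omega$ for indices in no group. These operators are maximal monotone. If $\omega=0$, they are subdifferentials.

Under (11), the sum of the links of a chain is at most
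$$\sum_{l=1}^k(z_{l-1}-z_l+\eta)=\sigma-z_k+k\eta\le2\sigma.$$
Outside window $j$ we have $s_j>2\sigma$, and inside it $|\nabla s_j|\le4\sigma/a$. Thus, under (11), only a window containing $\xi$ can be active in the maximum defining $G_S$. Every subgradient of $G_S$ then has the form
$$(\kappa_S\xi+\pi,\ v),\qquad|\pi|\le\frac{4f_S\sigma}a\le\frac{\kappa_Sa}2,\qquad\|v\|\le\frac{\gamma_S}4. \tag{13}$$
Indeed, $v=f_S\sum_l\lambda_l(e_{l-1}-e_l)$ for one chain, with $\lambda_l\in[0,1]$, so $\|v\|\le f_S\sqrt k$.

**Lemma 3.** *Under (H1)–(H3), the family (12) is admissible, and every chain coordinate $z_l$ of $u(1)$ is at least $\sigma/2$.*

**Proof.** First omit the indicator and solve
$$u'+\Omega u+\sum_S\partial G_S(u)\ni0,\qquad u(0)=x_0.$$
This is a maximal monotone equation in the finite-dimensional span of $\mathbb C$ and the chain vectors. It has a Lipschitz solution, and the individual subgradients can be chosen measurably by Filippov's selection lemma.

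By the formula for the subdifferential of a maximum, each chain satisfies, almost everywhere,
$$z_l'=q_l-q_{l+1},\qquad q_l\ge0,\qquad q_{k+1}=0,\qquad q_l=0\ \text{ if }z_{l-1}-z_l<\eta.$$
Hence $z_k$ is nondecreasing. Where $z_l>z_{l-1}$, we have $q_l=0$ and $(z_l-z_{l-1})'\le0$. It follows that
$$\sigma\ge z_1\ge\dots\ge z_k\ge0 \tag{14}$$
at all times. In particular, (11) and (13) apply.

The clock satisfies $|\xi'+(1+\mathrm i\omega)\xi|\le a/2$, so $|\xi-\xi_*|\le a/2$. Hence $|\xi|+a/2\le2R$. The force assigned to an index $i\in S$ has norm at most
$$\omega|\xi|+\gamma_S^{-1}\big(2\kappa_SR+\gamma_S/4\big)\le\tfrac12+\tfrac14+\tfrac14=1.$$
For an index in no group the bound is $1/2$. Thus $\|u'\|\le1$, and $u(t)\in C$ on $[0,1]$. Since $\partial G_S\subset\partial(G_S+\iota_C)$ on $C$, the family (12) is admissible with solution $u$.

Consider a chain in window $j$, and the time interval of length $a$ centered at $(j-\frac12)w$. Since $|\xi_*'|\le1$, on this interval $|\xi-\xi_j|\le a$, and so $s_j(\xi)=0$. As a function of $x^\circ$, each $G_S$ then agrees locally with $f_SL_{S,j}$ up to a constant. By (H3), $q_l\ge4k\sigma/a$ whenever $z_{l-1}-z_l>\eta$. Summation by parts gives
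$$\frac12\frac d{dt}\sum_l(\sigma-z_l)^2=-\sum_lq_l(z_{l-1}-z_l)\le-\frac{4k\sigma}a(\sigma-z_k-k\eta).$$
If $z_k\le\sigma/2$ throughout the interval, then $\frac12\sum_l(\sigma-z_l)^2$ decreases by at least $k\sigma^2$. By (14) it is at most $k\sigma^2/2$, a contradiction. Hence $z_k(1)>\sigma/2$, and (14) completes the proof. $\square$

Next we examine what one evaluation reveals. Consider a query $(i,r,x)$ with $i\in S$ and $x=(\xi,x^\circ)$, and put
$$\hat\xi=\frac{\xi}{1+r\kappa_S/\gamma_S+\mathrm ir\omega}.$$
By (H1), at most one $j$ satisfies $|\hat\xi-\xi_j|\le5a/2$. If there is one, we say that the query *visits* window $j$. This depends only on the query and not on the chain vectors.

Suppose that an initial segment of the links of each chain has been declared *open*, and the other links *closed*. Delete the closed links from $G_S$, and delete their constraints (11) from $C$. The resolvent value obtained from (12) after these deletions is called the *truncated answer*. It depends only on the vectors and owners of the open links.

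**Lemma 4.** *Let $y$ be the truncated answer to a query with $i\in S$. Assume that:*

*(a) $S$ does not own the first closed link of any chain in the visited window, if there is such a window;*

*(b) $|\langle y^\circ,e_l\rangle|\le\eta/2$ for every closed link $l$ of every chain.*

*Then $y=J_r^{B_i}x$.*

**Proof.** Formula (13) also holds for the truncated function, and the constraints do not involve the clock. The resolvent equation therefore places the clock component of $y$ within $a/2$ of $\hat\xi$. The only window that can contain it is the visited one.

By (b), $y$ satisfies the deleted constraints, so $y\in C$. Hence the other windows contribute to neither maximum at $y$. In the visited window, (a) and (b) show that every closed link owned by $S$ has both coordinates in $[-\eta/2,\eta/2]$. Such a link vanishes at $y$.

The truncated function, including its indicator, is thus a minorant of $G_S+\iota_C$ that agrees with it at $y$. Its subgradients at $y$ are subgradients of $G_S+\iota_C$. Therefore $x\in y+rB_iy$. $\square$

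We can now prove that Theorem 3 is optimal.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every finite or infinite sequence of weights and every $N\ge1$,*
$$c(1-\beta_*)\,\varepsilon_N\le e_N^{\rm ran}\le6\varepsilon_N.$$
*For equal weights, the lower bound holds already for admissible families of subdifferentials.*

**Proof.** The upper bound is Theorem 3. For the lower bound, assume first that $\beta_*\le1/2$, and put $\theta=1/(4\sqrt N)$.

*Step 1: the groups.* Each index with $\beta_i\ge\theta$ forms a group by itself. Collect the other indices successively into groups of weight in $[\theta,2\theta)$, as long as their remaining weight exceeds $\theta$. Order the resulting weights as $\gamma_1\ge\dots\ge\gamma_G$. Then $\gamma_1\le1/2$ and $\sum_{g\ge2}\gamma_g\ge1/4$. By subadditivity of $\varphi$,
$$N\varepsilon_N\le\sum_i\varphi(\beta_i/\theta)\le3\sum_g\varphi(\gamma_g/\theta)\le9\sum_{g\ge2}\varphi(\gamma_g/\theta)\le18\sum_{g\ \rm even}\varphi(\gamma_g/\theta).$$
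Pair group $2\mu-1$ with group $2\mu$, and discard a last unpaired group. Put
$$k_\mu=\lfloor(\gamma_{2\mu}/\theta)^{2/3}\rfloor\ge1,\qquad\Lambda=\sum_\mu k_\mu.$$
Both groups of pair $\mu$ have weight at least $k_\mu^{3/2}\theta$. Thus $\Lambda\theta\le1/2$ and $\Lambda\ge N\varepsilon_N/36$.

*Step 2: the parameters.* Take
$$w=\Lambda\theta^2,\qquad R=\frac{\Lambda\theta}4,\qquad\omega=\frac1{4R},\qquad\sigma=\frac{a^2}{4\Lambda\theta}=10^{-6}w\theta.$$
For both groups of pair $\mu$, take $\kappa_S=k_\mu/(2\Lambda)$ and $f_S=k_\mu\theta/4$. In every window, give this pair one chain of length $k_\mu$, whose links are owned alternately by its two groups.

Condition (H2) follows by substitution. Condition (H3) follows from $4k_\mu\sigma/a=k_\mu\theta/500$.

For (H1), consider two times in $[0,1]$ at distance $\tau\ge w$. If $\omega\tau\le\pi$, the corresponding points of $\xi_*$ are at distance at least
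$$\frac{2R}{e}\sin\frac{\omega\tau}2\ge\frac{\tau}{2\pi e}>\frac w{100}=5a.$$
If $\omega\tau>\pi$, their moduli differ by at least $R\tau/e>4R^2\ge w/4$. So (H1) holds.

The total number of links is $n_*=\lfloor1/w\rfloor\Lambda\ge1/(2\theta^2)=8N$.

*Step 3: hiding the vectors.* Reserve $K$ vectors of a fixed orthonormal sequence in $H^\circ$ for each link. Choose the vector of that link uniformly among them, independently for different links.

Fix a randomized method, and simulate it for at most $4N$ queries, starting with all links closed. Suppose that a query to group $S$ visits a window in which $S$ owns the first closed link of its chain. In that case, open this link. Then, in all cases, return the truncated answer. Queries to indices in no group are answered exactly. At most one link is opened per query, and condition (a) of Lemma 4 holds because ownership alternates.

Given the simulated history and the open vectors, the closed vectors remain independent and uniform. A vector of norm at most $2$ has at most $16/\eta^2$ coefficients of modulus greater than $\eta/2$ in an orthonormal system. Take $K\ge64(4N+1)n_*/\eta^2$. With probability at least $3/4$, condition (b) then holds for all truncated answers, and also for the simulated output $\hat x$ if it exists and $\|\hat x^\circ\|\le2$.

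On this event, Lemma 4 shows that the simulation coincides with the real run. By Markov's inequality, the real run exceeds $4N$ queries with probability at most $1/4$. Hence, with probability at least $1/2$, one of the following holds.

- We have $\|\hat x^\circ\|>2$, and the error is at least one.
- At least $4N$ chain coordinates of $\hat x$ are at most $\eta/2\le\sigma/8$. By Lemma 3, the error is at least $(\sigma/4)\sqrt{4N}=10^{-6}w/8$.

Since $w=\Lambda/(16N)\ge\varepsilon_N/576$, one of these finitely many admissible families has root mean square error at least $c\varepsilon_N$.

*Step 4: equal weights.* In this case all groups have the same weight $\gamma$, and all $\kappa_S$ are equal. The paired groups have total weight at least $1/4$, so $\kappa_S\le4\gamma$. We may therefore take $R=1/32$ and $\omega=0$ instead. Condition (H2) still holds, and (H1) follows from $Rw/e>w/100$. The operators are now subdifferentials.

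*Step 5: a dominant weight.* Suppose that $\beta_1=\beta_*\in(1/2,1)$, and take $x_0=0$. Put $\lambda=2(1-\beta_1)$, $\tilde\beta_1=1/2$, and $\tilde\beta_i=\beta_i/\lambda$ for $i>1$. Let $(\tilde B_i)$ be admissible for $\tilde\beta$, with solution $\tilde u$. Then
$$B_ix=\frac{\lambda\tilde\beta_i}{\beta_i}\tilde B_i(x/\lambda)$$
defines an admissible family for $\beta$, with solution $\lambda\tilde u$. Each of its resolvent values is obtained from one resolvent value of $\tilde B_i$. Since $\tilde\beta_i\ge\beta_i/2$, the quantity (2) for $\tilde\beta$ is at least $\varepsilon_N/2$. The case already proved gives $e_N^{\rm ran}\ge c(1-\beta_*)\varepsilon_N$. For $\beta_*=1$ there is nothing to prove. $\square$

The same construction shows that (3) is optimal among deterministic methods when the weights are equal.

**Theorem 5.** *Let $m\ge2$ and $\beta_1=\dots=\beta_m=1/m$. There is an absolute constant $c>0$ such that, for all $N\ge1$,*
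$$c\min\{1,(m/N)^{2/3}\}\le e_N^{\rm det}\le15\min\{1,(m/N)^{2/3}\}.$$
*The lower bound holds already for admissible families of subdifferentials.*

**Proof.** For the upper bound, return $x_0$ if $N<m$. Otherwise apply Theorem 2 with $n=\lfloor N/m\rfloor$.

For the lower bound, let each index be a group, and take
$$k=\lceil(6N/m)^{1/3}\rceil,\quad w=k^{-2},\quad R=\frac18,\quad\omega=0,\quad\kappa_S=\frac1m,\quad f_S=\frac1{4m\sqrt k},\quad\sigma=\frac{a^2\sqrt k}2.$$
Put one chain of length $k$ in each window, so that there are $k^3$ links. Conditions (H1) and (H2) hold. Condition (H3) holds if each link has at least $m/2$ owners, since $4k\sigma/a=1/(250\sqrt k)$.

We choose the owners and the vectors while the method runs. Initially every link is closed and is owned by all indices. When a query visits a window, remove the queried index from the owners of the first closed link there, if there is one. Always return the truncated answer. Once $\lfloor m/2\rfloor$ queries have been treated at a link, open it. Choose its unit vector in $H^\circ$ orthogonal to all earlier answers and all earlier chain vectors. At the end, choose the remaining vectors in the same way, and also orthogonal to the output.

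Each link retains at least $m/2$ owners, so the resulting family is admissible. By Lemma 4, all answers were correct for it. At most $N/\lfloor m/2\rfloor\le3N/m\le k^3/2$ links were opened. By Lemma 3, the error is at least
$$\frac\sigma2\Big(\frac{k^3}2\Big)^{1/2}=\frac{k^{-2}}{4\sqrt2\cdot500^2}.$$
The definition of $k$ gives the stated bound. $\square$

In the following corollaries, $\asymp$ means equality up to positive constant factors.

**Corollary 1.** *For $m\ge2$ equal weights, uniformly in $m$ and $N$,*
$$e_N^{\rm det}\asymp\min\{1,m^{2/3}N^{-2/3}\},\qquad e_N^{\rm ran}\asymp\min\{N^{-1/2},m^{1/3}N^{-2/3}\}.$$

**Proof.** Combine Theorems 4 and 5 with (2). $\square$

**Corollary 2.** *Fix an infinite sequence of weights. Then $e_N^{\rm ran}=o(N^{-1/2})$. Moreover, $e_N^{\rm ran}=O(N^{-2/3})$ if and only if $\sum_i\beta_i^{2/3}<\infty$. If $\beta_i\asymp i^{-s}$ with $s>1$, then, as $N\to\infty$,*
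$$e_N^{\rm ran}\asymp\begin{cases}N^{-1+1/(2s)},&s<3/2,\\ N^{-2/3}\log N,&s=3/2,\\ N^{-2/3},&s>3/2.\end{cases}$$

**Proof.** Use Theorem 4. Dominated convergence gives $\sqrt N\,\varepsilon_N\to0$, and monotone convergence gives $N^{2/3}\varepsilon_N\to\sum_i\beta_i^{2/3}$. For the last assertion, split (2) at $i=N^{1/(2s)}$. $\square$

## 3 Application to equilibrium problems

Let $F:H\times H\to\mathbb R$ satisfy the following conditions for all $x,y,z\in H$.

- **(A1)** $F(x,x)=0$.
- **(A2)** $F(x,y)+F(y,x)\le0$.
- **(A3)** $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$.
- **(A4)** $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 5 ([19]).** *The operator*
$$A_Fx=\{v\in H:F(x,y)\ge\langle v,y-x\rangle\text{ for all }y\in H\}$$
*is maximal monotone. Its resolvent value $J_r^{A_F}x$ is the unique $z$ such that $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in H$.*

**Theorem 6.** *Let each $F_i$ satisfy (A1)–(A4) and $|F_i(x,y)|\le\|x-y\|$. There is a unique Lipschitz map $u:[0,1]\to H$ with $u(0)=x_0$ such that, for almost every $t$,*
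$$\langle u'(t),y-u(t)\rangle+\sum_i\beta_iF_i(u(t),y)\ge0\qquad\text{for all }y\in H.$$
*With $B_i=A_{F_i}$, the methods (3) and (6)–(7) approximate $u$ with the errors stated in Theorems 2 and 3.*

**Proof.** The set $A_{F_i}x$ is the subdifferential at $x$ of the continuous convex function $F_i(x,\cdot)$. It is nonempty and lies in the unit ball. By Lemmas 5 and 1, the family is admissible, and its solution satisfies the inequality. For two solutions, test each inequality at the other solution and add. By (A2), their distance does not increase, which proves uniqueness. Theorems 2 and 3 give the errors. $\square$

## 4 Application to convex minimization problems

We finally consider the curve of steepest descent of a weighted sum of convex functions. Here each evaluation is a proximal step for one summand.

**Theorem 7.** *(a) Let $g_i:H\to\mathbb R$ be convex and $1$-Lipschitz, and put $g=\sum_i\beta_i(g_i-g_i(x_0))$. With $B_i=\partial g_i$, the methods (3) and (6)–(7) approximate the solution of $u'\in-\partial g(u)$, $u(0)=x_0$, with the errors stated in Theorems 2 and 3.*

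*(b) Consider pairs $g_1,g_2$ of proper lower semicontinuous convex functions on $\ell_2$ whose subdifferentials are admissible for the weights $(1/2,1/2)$. The optimal error in computing the gradient flow of $(g_1+g_2)/2$ at time one from $N$ individual proximal steps is of exact order $N^{-2/3}$, with or without randomization.*

**Proof.** In (a), the family is admissible by Lemma 1. Summing the subgradient inequalities gives $\sum_i\beta_ib_i(t)\in\partial g(u(t))$, so its solution is the gradient flow of $g$. Theorems 2 and 3 apply. The same identification holds in (b), which then follows from Theorems 4 and 5. $\square$

**Remark 1.** On the class in Theorem 7(b), $N$ proximal steps for the sum itself give error $O(1/N)$ [15, 16]. The drop from order one to order $2/3$ is therefore a cost of splitting that no method avoids.

**Remark 2.** Our proofs use the inner product, and we make no claim for accretive operators in other Banach spaces. For unequal weights, we have determined the dependence of the optimal error on the weights only for randomized methods.
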